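# Envelope Sampling: The Minimax Price of Learning the Detector in Active Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

Active measurement uses the same human labels to improve a detector and to estimate a population total. We ask what it costs not to know the right detector in advance. Suppose that an unknown member of a finite family of positive detectors would give relative variance at most $v$ as an importance sampling proposal. We determine the minimax relative variance over all unbiased adaptive procedures with $n$ labels. To first order, when $n$ is large and the sampling fraction is small, it equals $A(v)/n$, where $A(v)$ is the mass of an explicit envelope of the detectors. The bounds are non-asymptotic, with remainders that depend on the ratios between detectors and on the logarithm of their number. For the worst family of $K$ detectors, $A(v)=v+(K-1)(\sqrt{1+v}-1)^2$. More generally, one Kraft-type inequality characterizes every uniform first-order variance guarantee that an unbiased procedure can give in terms of detector accuracy. The same envelope gives the first-order label complexity at constant sampling fractions, exactly for signed measurements and within a factor of four for nonnegative ones. In large populations it also gives the minimax length of honest confidence intervals up to absolute constants.

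## 1 Introduction

A detector can make a large counting task affordable by deciding which units a person should label. With a fixed detector, the cost is well understood. If importance sampling from its predictions has relative variance $v$, then $v/\varepsilon^2$ labels give relative standard error $\varepsilon$ [21]. Hamilton, Lai, Zhao, Maji and Sheldon [13] introduced *active measurement*, which fine-tunes the detector on these labels as they arrive. They prove unbiasedness, design weights under an assumed learning curve, and report substantial gains. Their analysis leaves open how many labels are needed when the detector has to be learned, and which units should receive them.

Consider a team with 100 variants of a bird detector, one of which is believed to achieve $v=0.1$. If they knew which, their relative variance would be at most $0.1/n$. The classical guarantee for a mixture of all the variants is $10/n$ [20]. Asymptotic theory for adaptive importance sampling suggests that adaptation recovers $0.1/n$ [22]. We show that the first-order answer for the worst such family is $0.336/n$. For $v=1$, the three figures are $1/n$, $100/n$ and about $18/n$.

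The remaining price comes from rare units. Labels reveal the bulk of the population, but several detectors may fit the bulk with accuracy to spare. Any of them could be the good one, with the rest of its error concentrated on a few unseen units. A procedure has to cover all these possibilities at once. We prove that the best way to do so is to sample from the *upper envelope* of the plausible detectors, each scaled by its spare accuracy.

For finite families of positive detectors, we give an algorithm and a matching lower bound over all unbiased adaptive procedures (§2). We then characterize all attainable first-order guarantees, including those for unknown $v$ (§4). The same envelope describes the gain from sampling without replacement and the length of confidence intervals (§5). For a log-linear family with $d$ binary features and $v\le1$, the price $A(v)/v$ is bounded exactly when $dv$ is bounded (§6). No upper bound or positive lower bound is assumed on the true measurements.

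## 2 Envelope sampling

There are $N$ units in a set $\Omega$, with unknown measurements $f(s)\ge0$. Write $F(D)=\sum_{s\in D}f(s)$ and $F=F(\Omega)>0$. A detector is identified with its normalized predictions, a strictly positive probability vector $q$ on $\Omega$. We are given a set $\mathcal Q$ of $K$ detectors. For a vector $p$ with sum one, let

$$\chi^2(p\|q)=\sum_s\frac{p(s)^2}{q(s)}-1 .$$

One importance sampling draw from $q$ has relative variance $\chi^2(f/F\|q)$. For $v>0$, define

$$\mathcal F_q(v)=\{f\ge0:\ F>0,\ \chi^2(f/F\|q)\le v\},\qquad \mathcal F(v)=\bigcup_{q\in\mathcal Q}\mathcal F_q(v).$$

A *procedure* chooses units one at a time, using a random seed and all earlier labels. It then reports an arbitrary function $\hat F$ of what it has seen. The minimax relative error is

$$R_n(v)=\inf\ \sup_{f\in\mathcal F(v)}\frac{\sqrt{\operatorname{Var}[\hat F]}}{F},$$

where the infimum is over procedures that label at most $n$ units and are unbiased on $\mathcal F(v)$.

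Three constants describe the family:

$$S=\sum_s\max_q q(s),\qquad q_{\max}=\max_{q,s}q(s),\qquad \kappa=\max_{q,q',s,s'}\frac{q(s)\,q'(s')}{q'(s)\,q(s')}.$$

We have $S\le\min(K,\kappa)$. If all raw predictions lie in $[g_{\min},g_{\max}]$, as in the variance analysis of [13], then $\kappa\le(g_{\max}/g_{\min})^2$ and $q_{\max}\le g_{\max}/(g_{\min}N)$.

**The envelope.** Think of a probability vector $p$ as the bulk of the population. Detector $q$ then has spare accuracy $v-\chi^2(p\|q)$. Define

$$e_p(s)=\max_{q\in\mathcal Q}\big(v-\chi^2(p\|q)\big)_+\,q(s),\qquad A_p(v)=\sum_se_p(s),\qquad A(v)=\max_pA_p(v). \tag{1}$$

Taking $p\in\mathcal Q$ gives $A(v)\ge v$, and clearly $A(v)\le Sv$.

**The algorithm.** For later use, we allow general scaling functions $\lambda_q:[0,\infty)\to[0,\infty)$. They must be continuous and nonincreasing, and satisfy

$$\sum_s\max_{q\in\mathcal Q}\ \lambda_q\big(\chi^2(p\|q)\big)\,q(s)\le1\quad\text{for every probability vector }p. \tag{2}$$

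The main case is $\lambda_q(x)=(v-x)_+/A(v)$. Fix $\gamma\in(0,1/\kappa]$, and put $\bar\lambda_q=\max(\lambda_q,\gamma)$ and $\Psi_q(x)=\int_0^x dy/\bar\lambda_q(y)$. Operations on vectors are pointwise.

> **Algorithm 1: Envelope sampling**
>
> Set $\mathcal D_1=\emptyset$, $c_1=0$, $G=0\in\mathbb R^{\mathcal Q}$ and $k=2\ln(eK)$. For $t=1,\dots,n$:
>
> 1. Set $w_q=(G_q)_+^{k-1}$. If these all vanish, set every $w_q=1$.
> 2. Let $p_t$ minimize $\sum_qw_q\Psi_q(\chi^2(p\|q))$ subject to $\sum_sp(s)=1$. Put $x_{t,q}=\chi^2(p_t\|q)$ and $h_t=c_tp_t$.
> 3. Let $r_t$ be the probability vector proportional to $\max_q\lambda_q(x_{t,q})\,q$. If this vanishes, take any $r_t\in\mathcal Q$.
> 4. Let $\tilde r_t$ be $r_t$ conditioned on $\Omega\setminus\mathcal D_t$. Draw $s_t\sim\tilde r_t$, label it, and set $\mathcal D_{t+1}=\mathcal D_t\cup\{s_t\}$.
> 5. Form $\hat f_t=h_t+(f-h_t)\mathbf 1_{\mathcal D_t}+\dfrac{f(s_t)-h_t(s_t)}{\tilde r_t(s_t)}\mathbf 1_{s_t}$ and $\hat F_t=\sum_s\hat f_t(s)$.
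> 6. Add $\langle\hat f_t,\psi_{t,q}\rangle$ to each $G_q$, where $\psi_{t,q}=(1+x_{t,q}-p_t/q)/\bar\lambda_q(x_{t,q})$.
> 7. Set $c_{t+1}=\frac1t\sum_{\tau\le t}\big(F(\mathcal D_\tau)+f(s_\tau)/\tilde r_\tau(s_\tau)\big)$.
>
> Return $\hat F_{1:n}=\frac1n\sum_t\hat F_t$.

Step 2 is a convex problem whose solution is a normalized harmonic mean of the detectors. In the main case, it finds a softened analytic center of the ellipsoids $\{p:\chi^2(p\|q)\le v\}$. Step 6 records the cross term that separates the squared prediction error from the spare accuracy of $q$. The weights keep the accumulated cross terms small from above, for all detectors at once. No variance is ever estimated, which is why second moments suffice.

**Proposition 1.** *For every real-valued $f$ and $n\le N$, the estimate $\hat F_{1:n}$ is unbiased. Suppose that $F>0$, that $\chi^2(f/F\|q)\le v$ for some $q\in\mathcal Q$, and that $v-x\le b\,\lambda_q(x)$ for all $x\ge0$. Then*

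$$\frac{\sqrt{\operatorname{Var}[\hat F_{1:n}]}}{F}\le\sqrt{\frac bn}+\frac{10\kappa}{\gamma}\cdot\frac{\sqrt{(1+v)\ln(eKn)}}{n}.$$

Our main result says that the leading term cannot be improved.

**Theorem 2 (minimax error).** *For every finite family $\mathcal Q$ of positive detectors, every $v>0$ and every $1\le n\le N$,*

$$\sqrt{\frac{A(v)}n}-5\kappa(1+v)\sqrt{q_{\max}}\ \le\ R_n(v)\ \le\ \sqrt{\frac{A(v)}n}+\frac{10\kappa^2\sqrt{(1+v)\ln(eKn)}}{n}.$$

*In particular, $nR_n(v)^2/A(v)\to1$ as $n\to\infty$, provided that $v$ is fixed, $\kappa$ is bounded, $\ln K=o(n)$ and $nq_{\max}\to0$.*

One run of Algorithm 1 satisfies the upper bound at every fixed $n$. The lower bound covers every fine-tuning rule, acquisition rule, weighting scheme and control variate that preserves unbiasedness.

## 3 Related work

Active measurement [13] extends DISCount [21] and active testing [17], using sequential estimators that go back to Raj [23]. The regression-adjusted estimator in Step 5, with equal weights, is that of Wu et al. [28]; see also [3]. These works establish unbiasedness and, in several cases, asymptotic inference for a given acquisition rule. Our contribution is the choice of predictions and acquisitions, and the proof that this choice is minimax.

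Portier and Delyon [22] show that adaptive importance sampling has the same limit law as an oracle that knows the limiting proposal. Their result concerns a fixed integrand, whereas ours are uniform over integrands. Regret bounds for choosing among samplers appear in [18, 19]. Under second moments alone, the closest guarantee we know is that of Owen and Zhou [20], developed in [14]. A fixed mixture with weights $\alpha_q$ and optimal control variates loses at most a factor $1/\alpha_q$ against $q$. With equal weights this gives $Kv/n$.

In survey sampling, Cheng and Li [7] and Stenger [26] prove approximate minimaxity of classical non-adaptive strategies near a single size measure. This is close to our case $K=1$. Aronow and Lopatto [2], in the tradition of Godambe and Joshi [10], solve the unbiased minimax problem for non-adaptive designs when each outcome lies in a known interval. Sampling from a maximum of size measures is used in multipurpose surveys [16]. Our parameter set is a union of cones, and adapting the design changes the leading constant. We know of no earlier determination of that constant.

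Several tools are borrowed. The quantity $S$ is Shtarkov's sum from universal coding [24], and (1) resembles its weighted versions [11]. Analytic centers are due to Sonnevend [25]. The weights in Step 1 come from the polynomial potential for Blackwell approachability [6]. Choosing predictions to neutralize a set of tests is the idea behind defensive forecasting [27] and multicalibration [15]. Lower bounds through rare contamination are classical [4, 8]. Ben Gal [5] recently used them to show that importance sampling variance is hard to certify.

## 4 Attainable guarantees

A scientist may not know $v$, or may trust some detectors more than others. Which promises can be kept simultaneously?

**Profiles.** A *profile* is a collection of functions $B_q:(0,\infty)\to(0,\infty]$. It promises relative variance $B_q(v)/n$ whenever detector $q$ has accuracy $v$.

To state this at scale, let $\Omega_M$ contain $M$ copies of each unit, and give each copy of $s$ the predictions $q(s)/M$. The measurements may differ between copies. We call a profile *attainable* if there are unbiased procedures on $\Omega_M$ with at most $n$ labels, one for each $M\ge n$, such that

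$$\limsup_{n\to\infty}\ \sup_{M\ge n}\ \sup_{f\in\mathcal F_q(v)}\frac{n\operatorname{Var}[\hat F]}{F^2}\le B_q(v)\qquad\text{for all }q\text{ and }v.$$

**Theorem 3 (characterization).** *For a finite family of positive detectors, a profile is attainable if and only if*

$$\sum_{s\in\Omega}\ \sup_{q\in\mathcal Q,\ v>0}\frac{\big(v-\chi^2(p\|q)\big)_+}{B_q(v)}\,q(s)\le1\quad\text{for every probability vector }p. \tag{3}$$

*Algorithm 1 attains every attainable profile.*

**Corollary 4.**

1. *The profile $B_q(v)=C_qv$ is attainable if and only if $\sum_s\max_qq(s)/C_q\le1$. The best common factor against the oracle is therefore $S$, which exceeds one whenever $K\ge2$.*
2. *If an attainable profile has $B_{q_0}(v)=v$ for all $v$, then $B_q(v)\ge v\max_sq(s)/q_0(s)$ for all $q$ and $v$.*
3. *The profile $B_q(v)=(1+\ln S)A(v)$ is attainable.*
4. *Fix $v$. If the choice of units may not depend on the labels, the smallest attainable common value of the $B_q(v)$ is $Sv$.*

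For nearly disjoint detectors, the condition in part 1 approaches Kraft's inequality $\sum_q1/C_q\le1$. Part 2 gives the cost of promising never to do worse than DISCount with the initial detector. By part 3, not knowing $v$ costs at most a factor $1+\ln S$. Part 4 shows that adaptive acquisition is worth exactly the factor $Sv/A(v)$.

## 5 Large sampling fractions and confidence intervals

**Sampling without replacement.** When a constant fraction of the units is labeled, the variance can fall below $A(v)/n$. For fixed $v$, define

$$n^*(\varepsilon)=\max_p\sum_s\frac{e_p(s)}{e_p(s)+\varepsilon^2}.$$

Consider procedures that are unbiased with $\operatorname{Var}[\hat F]\le\varepsilon^2F^2$ on $\mathcal F(v)$. Let $L_+(\varepsilon)$ be the infimum of their worst-case expected number of labels on that class. Define $L_\pm(\varepsilon)$ in the same way, but allow $f$ to take negative values while keeping $F>0$.

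**Theorem 5 (label complexity).** *There is a constant $C$, depending only on $\kappa$ and $v$, such that for $0<\varepsilon\le1$,*

$$n^*(\varepsilon)-\frac{(2+v)\kappa}{\varepsilon}\le L_\pm(\varepsilon)\le n^*(\varepsilon)+C\varepsilon^{-4/3}\ln\frac{eK}{\varepsilon},$$

$$n^*(2\varepsilon)-\frac{(2+v)\kappa}{\varepsilon}\le L_+(\varepsilon)\le L_\pm(\varepsilon).$$

Since $n^*(\varepsilon)\ge v/(vq_{\max}+\varepsilon^2)$, the remainders are negligible as $\varepsilon\to0$ when $q_{\max}=O(\varepsilon^2)$ and $\kappa,K$ stay bounded. This includes constant sampling fractions. Also $n^*(2\varepsilon)\ge n^*(\varepsilon)/4$. The upper bound uses Algorithm 1 as a pilot, and then makes the inclusion *odds* proportional to a slightly enlarged envelope.

**Confidence intervals.** The envelope still governs the cost when unbiasedness is dropped. Call a random interval $\mathcal I$ *honest* if $\Pr(F\in\mathcal I)\ge1-\delta$ for all $f\in\mathcal F(v)$.

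**Theorem 6 (honest intervals).** *Fix $v>0$ and $0<\delta<1$.*

1. *Let $j=\lceil8\ln(1/\delta)\rceil\le n\le N$. Let $\tilde F$ be the median of $j$ independent runs of the procedure of Theorem 2, each with $\lfloor n/j\rfloor$ labels. Let $\varepsilon$ be twice the upper bound in Theorem 2 at that budget. If $\varepsilon<1$, then $[\tilde F/(1+\varepsilon),\tilde F/(1-\varepsilon)]$ is honest.*
2. *Fix $\mathcal Q$ and a probability vector $p$ with $A_p(v)>0$. Let $\mathcal I_n$ be any honest intervals using at most $n$ adaptive labels on $\Omega_{M_n}$, where $M_n/n\to\infty$. On the population that gives each copy of $s$ the value $p(s)/M_n$,*

$$\limsup_{n\to\infty}\ \Pr\Big(|\mathcal I_n|\le z\sqrt{A_p(v)/n}\Big)\le\delta\,(1+e^{z^2})\qquad\text{for every }z>0.$$

For $\delta\le1/8$, take $z^2=\ln(1/(4\delta))$, so that the right side is below $1/2$. As $n\to\infty$ in these large populations, the minimax median relative length is then $\sqrt{A(v)\ln(1/\delta)/n}$, up to absolute constants.

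Part 2 applies even when $p\in\mathcal Q$, so that one detector is perfect. Its proof uses only units whose measurements exceed their predictions by a factor $O(\sqrt n)$.

## 6 Examples

We evaluate the price for unrelated detectors and for a log-linear model on binary features.

**Proposition 7.**

1. *Every family of $K$ detectors satisfies*
$$A(v)\le v+(K-1)\big(\sqrt{1+v}-1\big)^2 .$$
*For every $K$ and $v$, some family attains equality.*
2. *Let $0<v\le1$, $\Omega=\{\pm1\}^d$ and $q_\theta(s)=2^{-d}\prod_i(1+\theta_is_i)$. Let $\theta$ range over a finite subset of $[-\frac12,\frac12]^d$ that contains $\{\pm\sqrt{v/(4d)}\}^d$. Then*
$$\tfrac23\,v\,e^{0.4\sqrt{dv}}\le A(v)\le v\,e^{4\sqrt{dv}} .$$
*The lower bound already holds for $A_p(v)$ with $p$ uniform.*

Replicating units does not change $A(v)$, so both examples apply to large populations.

**Accurate detectors are cheap to learn.** Part 1 gives $A(v)\le v(1+(K-1)v/4)$. The first-order price therefore vanishes as $Kv\to0$.

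**Flexible, inaccurate detectors are expensive.** In part 2, the price grows exponentially in $\sqrt{dv}$. Adaptive acquisition is still very valuable. If the family contains the corners of $[-\frac12,\frac12]^d$, the best non-adaptive design pays $S=(3/2)^d$.

## 7 Conclusions, Limitations, Future Work

For a finite family of positive detectors, the first-order cost of learning while measuring is the mass of one envelope. Sampling from this envelope is minimax among unbiased procedures at small sampling fractions. Inequality (3) describes all the trade-offs between uniform guarantees.

These are worst-case results under a second-moment assumption, and stronger tail assumptions can lower the cost. The remainders grow polynomially in $\kappa$ and may dominate at small budgets. Algorithm 1 enumerates $\mathcal Q$, so it is not directly a method for training deep networks, and we report no experiments. The intervals require a valid bound $v$.

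Two constants remain open. One is the exact label complexity for nonnegative measurements at constant sampling fractions. The other is the exact length of honest intervals. An efficient approximation of the envelope for large model classes would also be valuable.

## A Proofs

We write $A=A(v)$ and $A_p=A_p(v)$ when $v$ is fixed.

### A.1 Three lemmas

Call a positive vector $u$ *regular* if $u(s)/q(s)\le\kappa\,u(s')/q(s')$ for all $q\in\mathcal Q$ and all $s,s'$.

**Lemma A.** *Members of $\mathcal Q$ are regular. So are positive multiples, sums, maxima and weighted harmonic means of regular vectors. If $u$ is regular and $u(s)\ge\alpha q(s)$ at one unit, then $u\ge\alpha q/\kappa$ everywhere. A regular probability vector satisfies $q/\kappa\le u\le\kappa q$ for every $q\in\mathcal Q$.*

*Proof.* Fix $q$ and divide by it. The property that the largest coordinate is at most $\kappa$ times the smallest is preserved by scaling, sums, maxima and reciprocals. The third assertion is immediate from the definition. For a probability vector $u$, the ratio $u/q$ is at least one somewhere and at most one somewhere. ∎

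In particular $q'\le\kappa q$ for all $q,q'\in\mathcal Q$, so $S\le\kappa$.

**Lemma B.** *Let $p$ be a probability vector with $x=\chi^2(p\|q)\le v$, and suppose that*

$$|m|\le\Big(\sqrt{(v-x)q(s)}-p(s)-(1+v)q(s)\Big)_+ .$$

*Then $|m|\le1/4$, and $f=p+m\mathbf 1_s$ satisfies $\chi^2(f/F\|q)\le v$.*

*Proof.* The first claim follows from $\sqrt y-y\le1/4$ with $y=vq(s)$. The hypothesis implies $m^2+2|m|\big(p(s)+(1+v)q(s)\big)\le(v-x)q(s)$. Hence

$$\sum_{s'}\frac{f(s')^2}{q(s')}=1+x+\frac{2mp(s)+m^2}{q(s)}\le(1+v)(1-2|m|)\le(1+v)(1+m)^2.\qquad∎$$

For $p$ with $A_p>0$, we will use

$$m_s=\big(\sqrt{e_p(s)}-\Delta_s\big)_+,\qquad \Delta_s=p(s)+(1+v)\max_qq(s),\qquad \sum_s\Delta_s\le(2+v)\kappa. \tag{4}$$

Apply Lemma B to a detector attaining $e_p(s)$. It shows that $p$ and $p+m_s\mathbf 1_s$ lie in $\mathcal F(v)$, and that $p-m_s\mathbf 1_s$ lies in its signed version.

**Lemma C.** *Suppose that a procedure is unbiased at $f$ and at $f'=f+m\mathbf 1_s$, where $m\ge0$, with finite standard deviations $\sigma$ and $\sigma'$. Let $J_s$ indicate that $s$ is labeled. Then $\pi_s=\mathbb E[J_s]$ does not depend on the measurement at $s$, and*

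$$m(1-\pi_s)\le\sigma'\sqrt{\pi_s}+\mathbb E_f\big[|\hat F-F|J_s\big], \tag{5}$$

$$m^2(1-\pi_s)\le(\sigma+\sigma')^2\pi_s. \tag{6}$$

*Proof.* Run the procedure on both populations with the same seed. The runs agree until $s$ is requested, so $J_s$ is the same in both. The difference of errors $(\hat F'-F')-(\hat F-F)$ has mean zero and equals $-m$ when $J_s=0$. Therefore

$$\mathbb E[(\hat F'-F')J_s]-\mathbb E[(\hat F-F)J_s]=m(1-\pi_s).$$

Cauchy–Schwarz on the first term gives (5). Both terms are covariances with $J_s$, so the left side is at most $(\sigma+\sigma')\sqrt{\pi_s(1-\pi_s)}$. This gives (6). ∎

### A.2 Proof of Proposition 1

**The prediction and the proposal.** The objective in Step 2 is differentiable. It is also coercive on the hyperplane, because $\Psi_q(x)\ge x/\bar\lambda_q(0)$. A minimizer therefore exists. Writing $\ell_{t,q}=\bar\lambda_q(x_{t,q})$, the Lagrange condition is

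$$p_t(s)\sum_q\frac{w_q}{\ell_{t,q}\,q(s)}=\mu\qquad\text{for all }s.$$

Multiplying by $p_t(s)$ and summing gives $\mu=\sum_qw_q(1+x_{t,q})/\ell_{t,q}>0$. Thus $p_t$ is a normalized harmonic mean of detectors, and is a regular probability vector. Both $p_t/q$ and $1+x_{t,q}=\langle p_t,p_t/q\rangle$ lie in $(0,\kappa]$. We obtain

$$\sum_qw_q\psi_{t,q}=0,\qquad\langle p_t,\psi_{t,q}\rangle=0,\qquad\|\psi_{t,q}\|_\infty\le\kappa/\gamma. \tag{7}$$

By (2), the normalization in Step 3 can only increase the envelope, so $r_t\ge\lambda_q(x_{t,q})q$. Also $r_t$ is regular, so $r_t\ge q/\kappa\ge\gamma q$. Hence $r_t\ge\ell_{t,q}\,q$ for every $q$.

**Reduction to prediction error.** Given the past, $\hat f_t$ has mean $f$. The estimates $\hat F_t$ are therefore unbiased and uncorrelated. Now fix the detector $q$ in the statement, and define

$$\|u\|_{(t)}^2=\sum_s\frac{u(s)^2}{\ell_{t,q}\,q(s)},\qquad U=\sum_{t=1}^n\mathbb E\|f-h_t\|_{(t)}^2 .$$

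On unlabeled units, $\tilde r_t\ge r_t\ge\ell_{t,q}q$. So the conditional variance of $\hat F_t$ is at most $\|f-h_t\|_{(t)}^2$, and $\operatorname{Var}[\hat F_{1:n}]\le U/n^2$. It suffices to prove

$$\frac{\sqrt U}{F}\le\sqrt{nb}+\frac{10\kappa}\gamma\sqrt{(1+v)\ln(eKn)}. \tag{8}$$

**The scores stay small.** Let $\zeta_t\in\mathbb R^{\mathcal Q}$ be the increment of $G$ at step $t$. By (7),

$$\langle w,\zeta_t\rangle=0,\qquad\|\zeta_t\|_\infty\le(\kappa/\gamma)\|\hat f_t-h_t\|_1 .$$

Given the past, $\|\hat f_t-h_t\|_1$ has variance at most $\|f-h_t\|_{(t)}^2$. Its mean is $\|f-h_t\|_1$, which is at most $\|f-h_t\|_{(t)}$ by Cauchy–Schwarz with weights $r_t$. Its second moment is thus at most $2\|f-h_t\|_{(t)}^2$.

For $k\ge2$, the function $\Phi(y)=\|y\|_k^2$ satisfies the standard inequality [6]

$$\Phi(y+\zeta)\le\Phi(y)+\langle\nabla\Phi(y),\zeta\rangle+(k-1)\|\zeta\|_k^2 .$$

Apply it at $y=G_+$, where $\nabla\Phi(y)$ is a multiple of $w$. Since $\|(G+\zeta)_+\|_k\le\|G_++\zeta\|_k$, step $t$ increases $\Phi(G_+)$ by at most

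$$(k-1)K^{2/k}\|\zeta_t\|_\infty^2\le6\ln(eK)\,\|\zeta_t\|_\infty^2 .$$

After $n$ steps, it follows that

$$\mathbb E\sum_t\langle f,\psi_{t,q}\rangle=\mathbb E[G_q]\le\sqrt{\mathbb E\,\Phi(G_+)}\le a\sqrt U,\qquad a=\frac\kappa\gamma\sqrt{12\ln(eK)}. \tag{9}$$

**The shape error.** Put $\bar f=f/F$. Expanding the square gives

$$\sum_s\frac{(\bar f(s)-p_t(s))^2}{q(s)}=\chi^2(\bar f\|q)-x_{t,q}+2\big\langle\bar f,\ 1+x_{t,q}-p_t/q\big\rangle .$$

Divide by $\ell_{t,q}$ and use $v-x_{t,q}\le b\,\ell_{t,q}$. Summing over $t$ and applying (9),

$$U_0:=\sum_t\mathbb E\|f-Fp_t\|_{(t)}^2\le nbF^2+2aF\sqrt U. \tag{10}$$

**The scale error.** Each summand in Step 7 has conditional mean $F$. Its conditional variance is at most $\sum_sf(s)^2/r_\tau(s)\le\kappa(1+v)F^2$. Including $c_1=0$, this gives

$$\sum_{t=1}^n\mathbb E(c_t-F)^2\le\kappa(1+v)F^2(2+\ln n).$$

Also $\|p_t\|_{(t)}^2\le\kappa/\gamma$ and $\gamma\le1$. By Minkowski's inequality,

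$$\sqrt U\le\sqrt{U_0}+a'F,\qquad a'=\frac\kappa\gamma\sqrt{2(1+v)\ln(en)}. \tag{11}$$

**Conclusion.** Let $y=\sqrt U/F-a'$. If $y>0$, then (10) and (11) give $y^2\le nb+2ay+2aa'$. Hence

$$y\le a+\sqrt{nb+a^2+2aa'}\le\sqrt{nb}+2a+a'.$$

In every case $\sqrt U/F\le\sqrt{nb}+2a+2a'$. Since $2\sqrt{12}+2\sqrt2<10$, this proves (8). ∎

### A.3 Proof of Theorem 2

For the upper bound, use Proposition 1 with $\lambda_q(x)=(v-x)_+/A$, $\gamma=1/\kappa$ and $b=A$.

For the lower bound, take a procedure with worst-case relative standard deviation $\varepsilon<\infty$. Let $p$ attain $A$ and define $m_s$ by (4). Put

$$Z=\Big(\sum_sm_s^2\Big)^{1/2}\le\sqrt A,\qquad m_*=\sqrt{vq_{\max}}\ge\max_s\sqrt{e_p(s)}.$$

Inequality (5), applied to $p$ and $p+m_s\mathbf 1_s$, gives

$$m_s\le m_s\pi_s+\varepsilon(1+m_*)\sqrt{\pi_s}+\mathbb E_p\big[|\hat F-1|J_s\big].$$

Since $\sum_sJ_s\le n$, the $\pi_s$ sum to at most $n$ and the last terms sum to at most $\varepsilon n$. Multiply by $m_s$, sum over $s$, and use $\pi_s\le\sqrt{\pi_s}$ and Cauchy–Schwarz. With $y=Z/\sqrt n$, the result is

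$$y^2\le m_*y+\varepsilon(1+m_*)y+m_*\varepsilon .$$

If $\varepsilon<y$, dividing by $y$ shows that $\varepsilon\ge y-m_*(2+y)$. This is trivially true if $\varepsilon\ge y$. As $y\le\sqrt{\kappa v}$, we have $m_*(2+y)\le(1+2v)\kappa\sqrt{q_{\max}}$.

By (4), $Z^2\ge A-2m_*(2+v)\kappa$. Using $A\ge v$,

$$Z\ge Z^2/\sqrt A\ge\sqrt A-2(2+v)\kappa\sqrt{q_{\max}} .$$

Together these bounds give $\varepsilon\ge\sqrt{A/n}-(5+4v)\kappa\sqrt{q_{\max}}$. ∎

### A.4 Proof of Theorem 3

Define $\lambda_q(x)=\sup_{v>0}(v-x)_+/B_q(v)$. Condition (3) is then exactly condition (2).

**Sufficiency.** Taking $p=q$ shows that $\lambda_q(0)\le1$. The function $\lambda_q$ is thus finite, nonincreasing, convex and lower semicontinuous. It is therefore continuous on $[0,\infty)$.

Averaging a probability vector on $\Omega_M$ over the copies of each unit cannot increase any $\chi^2(\cdot\|q)$. For a vector that is constant over copies, the divergences and the envelope mass equal those on $\Omega$. So (2) holds on $\Omega_M$, and $A(v)$ is unchanged by replication. The constants $\kappa$ and $K$ are unchanged too. Apply Proposition 1 with $\gamma=1/\kappa$ and $b=B_q(v)$, whenever this is finite.

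**Necessity.** Fix $p$. For each $s$ in some subset of $\Omega$, choose $q_s$ and $v_s$ such that

$$E_s=\big(v_s-\chi^2(p\|q_s)\big)q_s(s)>0,\qquad b_s=B_{q_s}(v_s)<\infty .$$

Take $M=n^2$ and spread $p$ evenly over copies. Let $n_s$ be the expected number of labeled copies of $s$ on this population.

By Lemma B, adding a suitable $m=\sqrt{E_s/M}-O(1/M)$ to any one copy of $s$ keeps the population in $\mathcal F_{q_s}(v_s)$. Both the original and the modified populations then have standard deviation at most $\sigma=\sqrt{(b_s+o(1))/n}$. Summing (5) over the $M$ copies gives

$$mM\le mn+\sigma\sqrt{Mn_s}+\sigma n .$$

Divide by $\sqrt M=n$ to obtain $\sqrt{E_s}\le\sqrt{b_sn_s/n}+o(1)$. That is,

$$n_s/n\ge E_s/b_s-o(1). \tag{12}$$

Since $\sum_sn_s\le n$, we get $\sum_sE_s/b_s\le1$. The supremum over all choices gives (3). ∎

### A.5 Proof of Corollary 4

**Part 1.** Here $\lambda_q\equiv1/C_q$.

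**Part 2.** Here $\lambda_{q_0}\equiv1$. The envelope in (2) dominates $q_0$ and has mass at most one, so it equals $q_0$. Taking $p=q$ gives $vq/B_q(v)\le q_0$.

**Part 3.** Fix $p$, and let

$$u_v(s)=\max_q\big(1-\chi^2(p\|q)/v\big)_+q(s),\qquad\alpha(v)=\sum_su_v(s)\le S.$$

These functions are nondecreasing and locally Lipschitz in $v>0$, and $A(v)/v\ge\max(1,\alpha(v))$. It suffices to show that

$$\sum_s\sup_v\frac{u_v(s)}{\max(1,\alpha(v))}\le1+\ln S .$$

For small $v$, only a detector equal to $p$ can contribute, so $\alpha(v)\le1$. If $\alpha\le1$ everywhere, the claim follows by monotonicity. Otherwise choose $v_0$ with $\alpha(v_0)=1$. The supremum at $s$ is at most

$$u_{v_0}(s)+\int_{v_0}^\infty\frac{\partial_vu_v(s)}{\alpha(v)}\,dv .$$

These bounds sum to $1+\int_{v_0}^\infty\alpha'/\alpha\le1+\ln S$.

**Part 4.** For a non-adaptive design, $n_s$ does not depend on the population. We may therefore use a different $p$ for each $s$ in (12). Let $q_s$ maximize $q(s)$, and take $p=q_s$ and $v_s=v$. Summing shows that a common bound $b$ satisfies $Sv/b\le1$. Conversely, $\lambda_q\equiv1/S$ attains $Sv$ and makes $r_t$ independent of the labels. ∎

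### A.6 Proof of Theorem 5

**Lower bounds.** Let $p$ attain $n^*(\varepsilon)$ and use (4). In the signed case, apply (6) to $p-m_s\mathbf 1_s$ and $p+m_s\mathbf 1_s$. They differ by $2m_s$, and their standard deviations sum to at most $2\varepsilon$. Hence $\pi_s\ge m_s^2/(m_s^2+\varepsilon^2)$, where $\pi_s$ is also the inclusion probability at $p$. The map $y\mapsto y^2/(y^2+\varepsilon^2)$ is $1/\varepsilon$-Lipschitz, so

$$\sum_s\pi_s\ge n^*(\varepsilon)-(2+v)\kappa/\varepsilon .$$

In the nonnegative case, let $p$ attain $n^*(2\varepsilon)$ and apply (6) to $p$ and $p+m_s\mathbf 1_s$. This gives $\pi_s\ge y_s^2/(y_s^2+4\varepsilon^2)$, where $y_s=m_s/(1+m_s/2)\ge m_s-m_s^2/2$. Now

$$\sum_s\big(\sqrt{e_p(s)}-y_s\big)\le(2+v)\kappa+A/2\le2(2+v)\kappa,$$

and the Lipschitz constant is $1/(2\varepsilon)$. The stated bound follows. The inequality $L_+\le L_\pm$ is immediate.

**Upper bound.** Let $n_0=\lceil\varepsilon^{-4/3}\rceil$. If $n_0>N$, label every unit. Otherwise run Algorithm 1 for $n_0$ steps with $\lambda_q(x)=(v-x)_+/A$ and $\gamma=v/(\kappa A)\in[\kappa^{-2},\kappa^{-1}]$. Then

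$$A\bar\lambda_q(x)=\max(v-x,\ v/\kappa).$$

Choose $\tau$ uniformly from $\{1,\dots,n_0\}$. For a detector with $\chi^2(f/F\|q)\le v$, inequality (8) gives

$$\mathbb E\|f-h_\tau\|_{(\tau)}^2\le AF^2(1+\eta)^2,\qquad\eta=\frac{\rho}{\sqrt{n_0A}},\quad\rho=10\kappa^3\sqrt{(1+v)\ln(eKn_0)}. \tag{13}$$

Fix $q_1\in\mathcal Q$. By continuity, and because $0<n^*(\varepsilon)<N$, there is $\alpha\ge0$ for which $u=e_{p_\tau}+\alpha q_1$ satisfies

$$\sum_s\frac{u(s)}{u(s)+\varepsilon^2}=n^*(\varepsilon).$$

The vector $u$ is regular. For any $q$, we have $e_q\ge vq$, so the definition of $n^*$ rules out $u<vq$ at every unit. Lemma A then gives $u\ge vq/\kappa$. Together with $u\ge e_{p_\tau}$, this shows that $u\ge A\ell_{\tau,q}\,q$.

Now select units independently, with odds $\pi_s/(1-\pi_s)=(1+\eta)^2u(s)/\varepsilon^2$, reusing any labels already known. Report the difference form of the Horvitz–Thompson estimator [9],

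$$\hat F=\sum_sh_\tau(s)+\sum_{s\text{ selected}}\frac{f(s)-h_\tau(s)}{\pi_s}.$$

It is unbiased given the pilot and $\tau$. By (13),

$$\operatorname{Var}[\hat F]=\frac{\varepsilon^2}{(1+\eta)^2}\,\mathbb E\sum_s\frac{(f(s)-h_\tau(s))^2}{u(s)}\le\varepsilon^2F^2 .$$

The expected number of labels is at most $n_0+(1+\eta)^2n^*(\varepsilon)$. Since $n^*(\varepsilon)\le A/\varepsilon^2$, this exceeds $n^*(\varepsilon)$ by at most $n_0+2\rho\sqrt A\,\varepsilon^{-4/3}+\rho^2\varepsilon^{-2/3}$. Finally, $A\le\kappa v$. ∎

### A.7 Proof of Theorem 6

**Part 1.** By Chebyshev's inequality, each run has relative error above $\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality [12], the probability that at least half the runs do so is at most $e^{-j/8}\le\delta$.

**Part 2.** Write $M=M_n$. The stated population has total one and lies in $\mathcal F(v)$. For the run on this population, let

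$$\mathcal E=\big\{1\in\mathcal I_n,\ |\mathcal I_n|\le z\sqrt{A_p/n}\big\}.$$

By honesty, it suffices to show that $\limsup\Pr(\mathcal E)\le\delta e^{z^2}$. Assume $\Pr(\mathcal E)>0$, and let $T_s$ count the labeled copies of $s$. Since $\sum_sT_s\le n$, some $s$ with $e_p(s)>0$ satisfies

$$\mathbb E[T_s\mid\mathcal E]\le n\,e_p(s)/A_p .$$

This unit may depend on $n$, but it ranges over a fixed finite set. Let $q$ attain $e_p(s)$, and put $x=\chi^2(p\|q)<v$. Fix $\eta>0$ and define

$$m=(1+\eta)z\sqrt{A_p/n},\qquad\beta=(1+\eta)m^2/e_p(s).$$

Then $\beta\to0$ and $M\beta\to\infty$.

Form a random population $f$ by adding $m/(M\beta)$ to each copy of $s$ independently with probability $\beta$. Let $\xi$ be the number of modified copies divided by $M\beta$, so that $\xi\to1$ in probability. The total is $F=1+\xi m\ge1$, and

$$1+\chi^2(f/F\|q)\le1+x+\xi\Big(\frac{2mp(s)}{q(s)}+\frac{v-x}{1+\eta}\Big).$$

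With probability tending to one, therefore, $f\in\mathcal F(v)$ and $F>1+z\sqrt{A_p/n}$.

Run the procedure on $f$ with the same seed. If $\mathcal E$ occurs and none of the $T_s$ labeled copies was modified, it returns the same interval. By Jensen's inequality, this has probability

$$\mathbb E\big[\mathbf 1_{\mathcal E}(1-\beta)^{T_s}\big]\ge\Pr(\mathcal E)(1-\beta)^{ne_p(s)/A_p}=\Pr(\mathcal E)\,e^{-(1+\eta)^3z^2+o(1)} .$$

Outside an event of vanishing probability, that interval misses the total of a population in $\mathcal F(v)$. Honesty bounds the last display by $\delta+o(1)$. Let $n\to\infty$ and then $\eta\to0$. ∎

### A.8 Proof of Proposition 7

**Part 1.** Fix $p$, and suppose that $K'\ge1$ detectors have $\chi^2(p\|q)<v$. Partition $\Omega$ into sets $\Omega^q$, one for each of them, according to which attains $e_p$. Put $y_q=1-q(\Omega^q)$ and $\alpha_q=1-p(\Omega^q)$, so that $\sum_q\alpha_q=K'-1$.

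If $0<y_q<1$, Cauchy–Schwarz gives $\chi^2(p\|q)\ge(\alpha_q-y_q)^2/(y_q(1-y_q))$. Therefore

$$\sum_{s\in\Omega^q}e_p(s)\le v(1-y_q)-\frac{(\alpha_q-y_q)^2}{y_q}=v+2\alpha_q-(1+v)y_q-\frac{\alpha_q^2}{y_q}\le v-2\alpha_q\big(\sqrt{1+v}-1\big).$$

The final bound also holds when $\Omega^q$ is empty or equals $\Omega$. Summing over $q$ gives $A_p\le v+(K'-1)(\sqrt{1+v}-1)^2$.

Equality is trivial for $K=1$. For $K\ge2$, take $\Omega=\{1,\dots,K\}$, let $p$ be uniform, and put $y=(1-1/K)/\sqrt{1+v}$. Let the $i$th detector put mass $1-y$ on unit $i$ and mass $y/(K-1)$ on each other unit. With the partition into singletons, every inequality above is an equality.

**Part 2.** Let $p$ be uniform and $\vartheta=\sqrt{v/(4d)}\le1/2$. For $\theta\in\{\pm\vartheta\}^d$,

$$\chi^2(p\|q_\theta)=(1-\vartheta^2)^{-d}-1\le\frac1{1-v/4}-1\le\frac v3 .$$

At unit $s$, choose $\theta=\vartheta s$. Since $\ln(1+\vartheta)\ge0.8\vartheta$ on $[0,\frac12]$,

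$$A_p\ge\tfrac23v(1+\vartheta)^d\ge\tfrac23v\,e^{0.4\sqrt{dv}} .$$

For the upper bound, let $p$ be arbitrary, with mean vector $\nu=\sum_sp(s)\,s$. The functions $(s_i-\theta_i)/\sqrt{1-\theta_i^2}$ are centered and orthonormal under $q_\theta$. Bessel's inequality gives $\chi^2(p\|q_\theta)\ge\|\nu-\theta\|_2^2$. Any two parameters that contribute to $e_p$ thus satisfy $\|\theta-\theta'\|_1\le2\sqrt{dv}$.

On $[-\frac12,\frac12]^d$, each partial derivative of $\ln q_\theta(s)$ is at most 2 in absolute value. Hence $q_\theta\le e^{4\sqrt{dv}}q_{\theta'}$. Fixing one contributing $\theta'$ and summing over $s$ gives $A_p\le v\,e^{4\sqrt{dv}}$. ∎
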